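# Nonparametric Regression at Unobserved Sites under Infill Asymptotics

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonparametric regression is observed at $n$ sites which fill a bounded $N$-dimensional region fairly evenly. The sites, their order and their distances are all unrecorded. The additive disturbance is a stationary Gaussian field of Matérn type, with smoothness $H\in(0,1)$ and no nugget. The regressors are independent given the field, but may be endogenous: their conditional density, bounded above and below, may depend smoothly on the disturbance and Hölder-continuously on the site. Kernel regression can then be inconsistent even for differences of the regression function. We show that a Hölder regression function can nevertheless be estimated uniformly, up to an additive constant, at a polynomial rate and without instruments. When $H>N/3$ this rate is faster than the optimal one under independent Gaussian disturbances. When $H\ge N/3$ its exponent is minimax, for every smoothness of the regression function and every dimension of the regressors. When $H\le N/3$ no estimate improves on the classical exponent uniformly over the model. The estimate works by aligning the fine structure of the empirical distribution of the disturbances.

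*JEL Classifications:* C13; C14; C21

*Keywords:* Nonparametric regression; Spatial data; Infill asymptotics; Unobserved locations; Endogeneity; Occupation density; Minimax rate.

# 1 Introduction

Methods for spatially dependent data usually need to know which observations are close to which. That information is often missing. Locations may be withheld for confidentiality, and the relevant distance may be an economic one that nobody has measured. The analyst is then left with a scatter plot.

Robinson (2011) developed a theory for the Nadaraya-Watson estimate, which uses the scatter plot alone. His observations need no ordering, and his regressors need not be identically distributed. He found that weak dependence in the disturbances leaves the classical limit law intact, while sufficiently strong dependence slows convergence. His regressors are independent of the standardized disturbances, and his domain grows with the sample. He set aside infill asymptotics, where the domain is fixed, noting that estimates can then be inconsistent. This suggests that, once locations are lost, strong dependence can only do harm. We ask whether that is true of the data, or only of local averaging.

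Existing theory does not settle the matter. For independent, identically distributed (iid) exogenous regressors, Yang (2001) gave conditions under which the minimax rate is the slower of the rate for independent data and the rate for estimating a mean. Kulik and Raimondo (2009) showed that long memory need not affect estimation of the shape of the regression function. These results go no further than the classical rate of Stone (1982). Consistency under spatial confounding has been studied by Bolin and Wallin (2024), Datta and Stein (2025) and Gilbert, Ogburn and Datta (2025). Their concern is a linear coefficient, and their remedies, such as differencing and generalized least squares, use the sites.

We treat a nonparametric regression with infill sampling, unobserved sites and possibly endogenous regressors. The disturbance is an additive Gaussian field of Matérn type on an $N$-dimensional domain, with smoothness $H<1$ and no nugget. The sites are fairly evenly spread. Given the field, the regressors are independent, with densities that are bounded above and below and vary regularly with the site and the disturbance. We construct an estimate that recovers the regression function, up to a constant, at a polynomial rate. If $H>N/3$, which requires a linear or planar domain, it converges faster than Stone's rate. A lower bound shows that this threshold is exact, and that our exponent is optimal whenever $H\ge N/3$. For example, with Ornstein-Uhlenbeck disturbances and a Lipschitz function of one regressor, the minimax exponent is $1/2$ rather than $1/3$. For $H<N/3$ we find the optimal exponent only for iid exogenous regressors.

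The explanation is that the values taken by such a field have an irregular distribution. Their density, the occupation density, is a classical object (Berman, 1973, Pitt, 1978, Geman and Horowitz, 1980). Its small peaks and troughs recur in every vertical strip of the scatter plot, displaced by the regression function. Endogeneity alters their heights but scarcely moves them.

Several ingredients have precedents. Irregular error densities are known to permit fast rates (Ibragimov and Has'minskii, 1981, Chernozhukov and Hong, 2004). In nonparametric regression, an endpoint of the error distribution has been exploited by Hall and Van Keilegom (2009) and Jirak, Meister and Reiß (2014), and Ben-Moshe and Genesove (2025) use a frontier for identification under endogeneity. We use the endpoint only for a starting value, and then use all levels of the field. Our updates resemble the adaptive one-step estimates of Stone (1975), Bickel (1982) and Linton and Xiao (2007), which improve variances in regular models. Kernel sums over pairs of residuals appear in minimum error entropy estimation (see Fan, Hu, Wu and Zhou, 2016), and Fisher information at a finite resolution in Gupta, Lee, Price and Valiant (2022).

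Section 2 sets out the model and Section 3 the estimate. Sections 4 and 5 prove the upper and lower bounds, using lemmas collected in two appendices. Section 6 gives examples, extensions and limitations.

# 2 Nonparametric regression with unobserved sites

Let $s_1,\dots,s_n$ be nonstochastic points of $[0,1]^N$. They may change with $n$, though our notation suppresses this. For a random field $V$, write $V_i=V(s_i)$. We observe only the pairs $(X_i,Y_i)$, where $X_i\in[0,1]^d$ and

$$Y_i=g(X_i)+V_i,\qquad 1\le i\le n. \tag{2.1}$$

The index $i$ need carry no information about $s_i$.

On a fixed domain the level of $g$ cannot be estimated consistently (see Section 6). We therefore measure the error of an estimate $\hat g$ by $\operatorname{osc}(\hat g-g)$, where

$$\operatorname{osc}(e)=\sup_{x,x'}|e(x)-e(x')|. \tag{2.2}$$

This is the largest error in any contrast $g(x)-g(x')$.

The field will have smoothness $H\in(0,1)$ and $g$ will have smoothness $\beta>0$, in senses made precise in Section 4. Put

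$$\kappa=N/H>1,\qquad a=d/\beta. \tag{2.3}$$

Stone's rate is then $n^{-1/(2+a)}$, apart from a logarithm. Our exponent is

$$r=\begin{cases}\dfrac1{\kappa-1+a},&\kappa\le3,\ a\ge1,\\[2mm] \dfrac3{\kappa(2+a)},&\kappa\le3,\ a<1,\\[2mm] \dfrac3{2\kappa+3a},&\kappa>3.\end{cases} \tag{2.4}$$

It exceeds $1/(2+a)$ exactly when $\kappa<3$, and in all cases $ar<1$.

The role of $\kappa$ can be seen informally. A proportion of order $\varepsilon^\kappa$ of all pairs of sites lie within $\varepsilon^{1/H}$ of each other, and for these $V_i-V_j$ is of order $\varepsilon$. We cannot tell which pairs they are, and they are outnumbered by pairs whose disturbances agree by accident. But the accidental agreements are smoothly distributed, so a kernel with no low-frequency content averages them out. What remains behaves like a comparison between neighbours.

# 3 Residual alignment estimate

Fix an infinitely differentiable probability density $\rho$ supported in $[1,2]$, and define

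$$k(t)=\int\sin(\xi t)\rho(\xi)\,d\xi. \tag{3.1}$$

The function $k$ is odd, and it and its derivatives decay faster than any power.

*Tuning constants.* Put $\delta=n^{-r}$ and $h=1/\lceil\delta^{-1/\beta}\rceil$. Partition $[0,1]^d$ into cubes of side $h$, called cells. Let $\mathcal P$ be the space of functions which on each cell are polynomials of degree less than $\beta$. Define

$$\varepsilon^\circ=\max(\delta,n^{-1/\kappa})\ \text{ if }\kappa\le3,\qquad \varepsilon^\circ=\delta^{2/3}\ \text{ if }\kappa>3,$$

$$\gamma=\min\{r/\max(\beta,1),\ (1-ar)/\kappa\}.$$

In each case of (2.4), substitution gives

$$n^{-1/\kappa}\le\varepsilon^\circ\le n^{-2\gamma/3},\qquad (\varepsilon^\circ)^{3/2}\le\delta\le\varepsilon^\circ,\qquad (\varepsilon^\circ)^{3-\kappa}=n\delta^{2+a}. \tag{3.2}$$

Choose $\eta\in(0,\gamma/6)$ and put $\varepsilon_*=n^\eta\varepsilon^\circ$. Let $\varepsilon_0$ be the number of the form $2^j\varepsilon_*$ in $[n^{-\gamma/2},2n^{-\gamma/2})$. We pass through the scales $\varepsilon=\varepsilon_0,\varepsilon_0/2,\dots,\varepsilon_*$, performing $\lceil\log^2n\rceil$ rounds at each.

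Assign the observations independently and uniformly at random to $J$ groups, one for the starting value and two for each round. Thus $J=O(\log^3n)$.

*Starting value.* On each cell $B$, let $\hat g$ be the largest $Y_i$ among observations of the starting group with $X_i\in B$, or zero if there are none.

*One round.* Let $\varepsilon$ be the current scale and $S,S'$ the groups reserved for the round. Form residuals $R_i=Y_i-\hat g(X_i)$. On each cell $B$, find the polynomial $u$ of degree less than $\beta$ such that

$$\sum_{i\in S,\ X_i\in B}\ \sum_{j\in S'}q(X_i)\left\{k'\!\left(\frac{R_i-R_j}{\varepsilon}\right)u(X_i)-\varepsilon\,k\!\left(\frac{R_i-R_j}{\varepsilon}\right)\right\}=0 \tag{3.3}$$

for all polynomials $q$ of degree less than $\beta$. This is a linear system of fixed size, and we take $u=0$ if it is singular. Replace $\hat g$ by $\hat g+u$ on every cell.

The estimate $\hat g_n$ is the result of the last round. It can be computed in polynomial time, and its tuning involves only $\kappa,\beta,d$ and $\eta$.

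# 4 Rate of convergence of the estimate

Fix constants $K\ge2$ and $K_1,K_2,\dots$.

**Assumption A1:** *$V$ is a zero-mean stationary Gaussian field on $\mathbb R^N$, whose spectral density at frequency $\lambda$ lies between $K^{-1}$ and $K$ times $(1+\|\lambda\|)^{-N-2H}$, where $0<H<1$.*

This covers Matérn covariances of smoothness $H$. The exponential covariance has $H=1/2$.

**Assumption A2:** *Every cube in $[0,1]^N$ with sides parallel to the axes, and of side $\ell\ge(n^{-1}\log^2n)^{1/N}$, contains between $K^{-1}n\ell^N$ and $Kn\ell^N$ sites.*

Regular lattices satisfy A2 for large $n$. For suitable $K$, so do iid sites with a density bounded above and below, with probability tending to one.

**Assumption A3:** *Given $V$, the $X_i$ are independent, and $X_i$ has density $p(x\mid s_i,V_i)$ on $[0,1]^d$. The nonstochastic measurable function $p$ satisfies, for all arguments and all $j\ge1$,*

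$$K^{-1}\le p\le K,\qquad |p(x\mid s,v)-p(x\mid s',v)|\le K\|s-s'\|^{H/2},\qquad |\partial_v^jp|\le K_j. \tag{4.1}$$

The function $p$ is unknown and need not be continuous in $x$. Its dependence on $s$ makes the regressors non-identically distributed, and its dependence on $v$ makes them endogenous.

**Assumption A4:** *The partial derivatives of $g$ of order less than $\beta$ are bounded by $K$. Those of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $K$.*

**Theorem 1:** *Let Assumptions A1-A4 hold, and let $\eta\in(0,\gamma/6)$. Then for every $D>0$ and all sufficiently large $n$,*

$$P\{\operatorname{osc}(\hat g_n-g)>n^{-r+2\eta}\}\le n^{-D}, \tag{4.2}$$

*uniformly over the spectral densities, sites and functions $p$ and $g$ that the assumptions allow.*

Throughout, $c$ and $C$ are positive constants depending only on the fixed quantities above. We call an event *very likely* if, for every $D$, it fails with probability at most $n^{-D}$ for large $n$, uniformly as in the theorem.

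**Proof:** Define

$$\omega(\varepsilon)=\delta+\varepsilon^{3/2}+\varepsilon^{(3-\kappa)/2}(nh^d)^{-1/2}. \tag{4.3}$$

By (3.2), the last term is of order $\delta(\varepsilon/\varepsilon^\circ)^{(3-\kappa)/2}$. Put $\tau_0=\tfrac12\eta\min\{1,(\kappa-1)/2\}$. At every scale used,

$$\omega(\varepsilon)/\varepsilon\le C\{\varepsilon^\circ/\varepsilon+\varepsilon^{1/2}+(\varepsilon^\circ/\varepsilon)^{(\kappa-1)/2}\}\le Cn^{-2\tau_0}, \tag{4.4}$$

and at the last scale

$$\omega(\varepsilon_*)\le Cn^{3\eta/2}\delta. \tag{4.5}$$

Write $e=g-\hat g$ for the error before a round and $e^+$ for the error after it. Fix $\tau\in(0,\tau_0/2)$. By Lemmas 5 and 6, the following statements hold together on a very likely event. For each scale there is a linear operator $\mathcal T$, the same in all rounds at that scale, which preserves constant functions and satisfies

$$\operatorname{osc}(\mathcal T^jf)\le C_0(1-\theta)^j\operatorname{osc}(f),\qquad j\ge0, \tag{4.6}$$

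for all bounded $f$, with constants $C_0\ge1$ and $\theta\in(0,1)$. In every round with $\operatorname{osc}(e)\le n^{-\tau_0/2}\varepsilon$,

$$\operatorname{osc}(e^+-\mathcal Te)\le n^\tau\{\operatorname{osc}(e)^2/\varepsilon+\omega(\varepsilon)\}. \tag{4.7}$$

Suppose that the rounds at scale $\varepsilon$ begin with an error $e_0$ such that $\operatorname{osc}(e_0)\le b$, where $b=n^{-\tau_0}\varepsilon$. We claim that after $j$ rounds

$$\operatorname{osc}(e_j)\le2C_0(1-\theta/2)^jb+(2C_0/\theta)n^\tau\omega(\varepsilon). \tag{4.8}$$

Assume this for all $i<j$. Since $n^\tau\omega(\varepsilon)=o(b)$ by (4.4), we have $\operatorname{osc}(e_i)\le3C_0b$. Thus (4.7) applies, and $n^\tau\operatorname{osc}(e_i)/\varepsilon\le3C_0n^{\tau-\tau_0}$. Expanding the recursion and using (4.6),

$$\operatorname{osc}(e_j)\le C_0(1-\theta)^jb+C_0\sum_{i<j}(1-\theta)^{j-1-i}\{3C_0n^{\tau-\tau_0}\operatorname{osc}(e_i)+n^\tau\omega(\varepsilon)\}.$$

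Insert (4.8) for $i<j$ and sum the geometric series. This gives (4.8) for $j$, once $n$ exceeds a bound that does not depend on $j$.

After $\lceil\log^2n\rceil$ rounds, the first term of (4.8) is smaller than any negative power of $n$. The error then has oscillation at most $Cn^\tau\omega(\varepsilon)\le b/2$, which is the starting condition for the next scale. Lemma 2 supplies the starting condition at $\varepsilon_0$, because $\tau_0<\gamma/2$. At the last scale, (4.5) bounds the oscillation by $Cn^{\tau+3\eta/2}\delta\le n^{-r+2\eta}$. $\square$

# 5 Lower bound for all estimates

The lower bound needs no endogeneity, and holds even if the law of $V$ is known. Put $r_*=r$ if $\kappa\le3$, and $r_*=1/(2+a)$ if $\kappa>3$.

**Theorem 2:** *Let $V$ be any field satisfying Assumption A1, and let the $X_i$ be iid uniform and independent of $V$. Let $x_0\ne x_1$ be interior points of $[0,1]^d$. Then for every $\eta>0$,*

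$$\liminf_{n\to\infty}\ \inf_{\hat t}\ \sup\ P\{|\hat t-(g(x_0)-g(x_1))|\ge n^{-r_*-\eta}\}\ge\tfrac12. \tag{5.1}$$

*The infimum is over all estimates, possibly randomized, based on the $(X_i,Y_i)$. The supremum is over sites satisfying A2 and functions $g$ satisfying A4.*

We write $\mathsf d^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, $\mathrm{KL}$ for Kullback-Leibler divergence, and $\mathcal I(f)=\int f'^2/f$. Recall that $\mathsf d^2\le\mathrm{KL}\le\chi^2$, that $\mathsf d^2$ is subadditive over products, and that $\mathrm{KL}$ and $\mathcal I$ are convex. In a smooth one-parameter family, $\mathsf d^2$ between parameters $0$ and $t$ is at most $t^2/4$ times the largest Fisher information.

**Proof:** Put $\Delta=2n^{-r_*-\eta}$. Take a smooth compactly supported $b_0$ with $b_0(0)=1$ and $\int b_0=0$, and let $b(x)=b_0\{(x-x_0)/(C\Delta)^{1/\beta}\}$. For $C$ and $n$ large, $\Delta b$ satisfies A4, $b(x_1)=0$, and $b$ is supported in a subset of $[0,1]^d$ of volume $O(\Delta^a)$. We compare $g=0$ with $g=\Delta b$.

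Let $m=\lceil(2n)^{1/N}\rceil$ and $\mathcal L=\{0,1/m,\dots,(m-1)/m\}^N$. Draw $s_1,\dots,s_n$ from $\mathcal L$ at random without replacement, independently of everything else. A cube of side $\ell$ as in A2 has expected count $n\ell^N(1+o(1))$. There are only polynomially many distinct intersections of such cubes with $\mathcal L$. Chernoff's bound for sampling without replacement therefore shows that A2 holds with probability tending to one. It suffices to prove that, with these random sites, $\mathsf d\to0$ between the two laws of the data.

By the construction in Appendix B we may write

$$V_i=W(s_i)+\sigma_n\zeta_i,\qquad \sigma_n\asymp n^{-1/\kappa}, \tag{5.2}$$

where $W$ is a Gaussian vector indexed by $\mathcal L$, and the $\zeta_i$ are iid standard normal, independent of $W$ and the sites. We add $W$ to the data, which cannot decrease $\mathsf d$.

For $G\subset\mathcal L$, let $f^G$ be the average over $s\in G$ of the $\mathcal N(W(s),\sigma_n^2)$ densities. Given $W$ and $(s_j,\zeta_j)_{j\ne i}$, the variable $V_i$ has density $f^{G_i}$, where $G_i=\mathcal L\setminus\{s_j:j\ne i\}$. The set $G_i$ is independent of $W$ and contains at least half of $\mathcal L$.

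*Case 1: $\kappa>3$ or $a<1$.* Let $\pi$ be the density of $(V_1,\dots,V_n)$ given $W$. In the family $g=tb$, the score is $-\sum_ib(X_i)\partial_i\log\pi(V_1,\dots,V_n)$. The $b(X_i)$ are independent with zero mean, and are independent of $W$ and the $V_i$. So for every $t$ the Fisher information is

$$\int b^2\cdot\sum_iE(\partial_i\log\pi)^2\le C\Delta^a\sum_iE\,\mathcal I(f^{G_i}).$$

The inequality follows from convexity, since $\partial_i\log\pi$ is the score of the density of $V_i$ given $W$ and the other $V_j$. By (B.2),

$$\mathsf d^2\le C\Delta^{2+a}n(1+\sigma_n^{\kappa-3})\log^3n\le C\Delta^{2+a}(n+n^{3/\kappa})\log^3n\to0. \tag{5.3}$$

*Case 2: $\kappa\le3$ and $a\ge1$.* Condition on $W$ and the $X_i$. Let $I=\{i:b(X_i)\ne0\}$ and $f=f^{\mathcal L}$. Let $P$ be the law of $(V_1,\dots,V_n)$, and let $Q$ be the law obtained on replacing the coordinates in $I$ by independent draws from $f$. The chain rule and convexity give

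$$\mathrm{KL}(P\|Q)\le|I|\,E\{\chi^2(f^{G_1}\|f)\mid W\}.$$

For each $v$, $f^{G_1}(v)$ is the mean of a simple random sample of size at least $n$, from a population with mean $f(v)$. Its variance is at most $n^{-1}$ times the population mean square. Thus by (B.4),

$$E\chi^2(f^{G_1}\|f)\le C(n\sigma_n)^{-1}\log^3n\le C\sigma_n^{\kappa-1}\log^3n. \tag{5.4}$$

Put $\sigma=\max(\sigma_n,n^{-r})$. Here $r\le1/\kappa$, so $\sigma\asymp n^{-r}$. Let $f_\sigma=f_\sigma^{\mathcal L}$ be the coarser density defined in (B.1). For $|t|\le C\Delta$, the triangle inequality, (B.2) and (B.3) give

$$E\,\mathsf d^2(f,f(\cdot-t))\le C\,E\{\mathrm{KL}(f\|f_\sigma)+\Delta^2\mathcal I(f_\sigma)\}\le C\sigma^{\kappa-1}\log^3n. \tag{5.5}$$

The two conditional laws of $(Y_1,\dots,Y_n)$ are $P$ and its translate by $(\Delta b(X_i))_i$. Pass from the first to the second through $Q$ and the same translate of $Q$. The first and third steps are controlled by (5.4), and the second by (5.5) and subadditivity. Since the $X_i$ are independent of $W$ and $E|I|\le Cn\Delta^a$, the unconditional laws satisfy

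$$\mathsf d^2\le Cn\Delta^a\sigma^{\kappa-1}\log^3n\le Cn^{-\eta a}\log^3n\to0.\qquad\square$$

By the *minimax exponent* of a model we mean the supremum of those $t$ for which some estimate has $P\{\operatorname{osc}(\hat g-g)>n^{-t}\}\to0$ uniformly over the model.

**Corollary:** *Under Assumptions A1-A4, the minimax exponent is $r$ if $H\ge N/3$. It exceeds $1/(2+a)$ if and only if $H>N/3$. In the submodel where $p$ does not depend on $(s,v)$, it is $r_*$ for every $H\in(0,1)$.*

**Proof:** Theorems 1 and 2 give everything except attainability in the submodel when $\kappa>3$. There, use least squares on $\mathcal P$ with $h\asymp n^{-1/(2\beta+d)}$. Let $\bar V$ be the mean of the $V_i$. Given $V$, each sum $\sum_i(q1_B)(X_i)(V_i-\bar V)$ has independent terms and zero mean, because the $X_i$ are identically distributed. Apply Bernstein's inequality to these sums and to the Gram matrices, using (A.3). The estimate is then very likely to be uniformly within $C\{h^\beta+(nh^d)^{-1/2}\log^3n\}$ of $g+\bar V$. $\square$

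# 6 Discussion

1. Some values of the exponent for a scalar regressor are as follows.

| Disturbance field | $\kappa$ | $\beta$ | $r$ | Stone's exponent |
|---|---|---|---|---|
| Ornstein-Uhlenbeck, on a line | $2$ | $1$ | $1/2$ | $1/3$ |
| Ornstein-Uhlenbeck, on a line | $2$ | $2$ | $3/5$ | $2/5$ |
| Matérn with $H=3/4$, in the plane | $8/3$ | $1$ | $3/8$ | $1/3$ |
| Exponential, in the plane | $4$ | $1$ | $3/11$ | $1/3$ |

In the first three rows $r$ is minimax. In those cases endogeneity does not affect the exponent, since Theorem 2 uses only exogenous regressors.

2. Local averaging can fail under our assumptions. Take lattice sites and $p(x\mid s,v)=1+\frac12b(x)\tanh v$, where $b$ is continuous and nonconstant, with $|b|\le1$ and $\int b=0$. Under the usual kernel and bandwidth conditions, a law of large numbers conditional on $V$ shows that the Nadaraya-Watson estimate at an interior point converges to

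$$g(x)+\frac{\int V(s)\{1+\frac12b(x)\tanh V(s)\}\,ds}{\int\{1+\frac12b(x)\tanh V(s)\}\,ds}.$$

The second term is strictly increasing in $b(x)$, so contrasts are inconsistent as well as levels.

3. Theorem 1 remains true if $V$ has an unknown mean function $\mu(s)$ with $N+1$ bounded derivatives near $[0,1]^N$. By A1, such a function belongs to the Cameron-Martin space of the field on the cube. The new law of the field and regressors therefore has a likelihood ratio with bounded second moment with respect to the old one, and (4.2) transfers by the Schwarz inequality. Taking $\mu$ constant and $p\equiv1$ shows in the same way that the level of $g$ cannot be estimated consistently.

4. Because (4.2) is uniform, $p$ may be random, provided that it is independent of $V$ and satisfies (4.1). The regressors may thus be driven by a second spatial field, with dependence of any range. Random sites independent of $V$ are covered in the same way.

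5. The endpoint alone does not account for our rates. The usual balance for boundary estimates, with an error distribution that has mass $\delta^\kappa$ within $\delta$ of its endpoint, is $n\delta^{\kappa+a}\asymp1$. The resulting exponent $1/(\kappa+a)$ is smaller than $r$ in every case of (2.4).

6. The absence of a nugget is essential for the fast rates. If independent Gaussian noise of fixed variance is added to $Y_i$, Stone's lower bound applies even when the $V_i$ are known. Our proofs also use Gaussianity of $V$, and do not cover the unknown scale factor that Robinson (2011) allows.

7. Several questions remain open. For $H<N/3$, with $p$ depending on $(s,v)$, we have shown only that the minimax exponent lies between $3/(2\kappa+3a)$ and $1/(2+a)$. We have not determined logarithmic factors, a limit distribution, or a tuning that adapts to $\kappa$ and $\beta$. Finally, Theorem 2 concerns the least favourable sites allowed by A2, and particular designs may permit faster rates.

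# 7 Appendix A: Technical Lemmas for Section 4

Assumptions A1-A4 hold throughout this appendix. We write $Z\prec z$, or $Z=O_\prec(z)$, if $|Z|\le n^\tau z$ is very likely for every $\tau>0$. This notation absorbs powers of $\log n$, and hence of $J$.

We use three elementary facts. First, polynomially many such bounds hold simultaneously. Second, they extend by a grid argument to suprema over a polynomial range of a parameter, when the Lipschitz constant is polynomial in $n$. Third, suppose that $z$ is nonrandom and that $|Z|$ and $1/z$ are polynomially bounded. Then $Z\prec z$ is equivalent to $\|Z\|_{L^m}=O(n^\tau z)$ for all $m$ and $\tau>0$. By Minkowski's inequality, such bounds therefore survive averaging over a parameter.

Fix a smooth $\psi\ge0$ on $\mathbb R^N$, supported in the ball of radius $1/2$, with $\int\psi^2=1$. The function $\Lambda(s)=\int\psi(s+y)\psi(y)\,dy$ is a smooth correlation function which vanishes for $\|s\|\ge1$. Define

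$$\Gamma_0(s)=\int_0^1u^{2H-1}\Lambda(s/u)\,du,$$

and let $\Gamma$ be the covariance function of $V$. The first lemma collects standard properties, including local nondeterminism (Berman, 1973, Pitt, 1978).

**Lemma 1:** *There are $c_1,C_1>0$ such that $\Gamma-c_1\Gamma_0$ and $C_1\Gamma_0-\Gamma$ are nonnegative definite. For points of $[0,1]^N$,*

$$\operatorname{Var}\{V(s)-V(s')\}\asymp\|s-s'\|^{2H}, \tag{A.1}$$

$$\operatorname{Var}\{V(s)\mid V(t_1),\dots,V(t_m)\}\ge c\min_j\|s-t_j\|^{2H}. \tag{A.2}$$

*It is very likely that, for all $i,j$,*

$$|V_i|\le\log n,\qquad|V_i-V_j|\le\|s_i-s_j\|^H\log n. \tag{A.3}$$

**Proof:** The spectral density of $\Gamma_0$ is proportional to $\int_0^1u^{2H+N-1}|\hat\psi(u\lambda)|^2du$. This is of exact order $(1+\|\lambda\|)^{-N-2H}$, because $\hat\psi(0)\ne0$ and $\hat\psi$ decays rapidly. The first claim follows from A1.

Under the covariance $\Lambda(\cdot/u)$, an increment over distance $\ell$ has variance at most $C\min(1,\ell^2/u^2)$. Integration over $u$ gives the upper bound in (A.1). If $u\le\min_j\|s-t_j\|$, the value at $s$ is uncorrelated with those at the $t_j$, so any linear prediction error has variance at least one. Integration over such $u\le1$ gives (A.2), and hence the lower bound in (A.1). Gaussian tail bounds give (A.3). $\square$

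**Lemma 2:** *The starting value satisfies $\operatorname{osc}(\hat g-g)\prec n^{-\gamma}$.*

**Proof:** Condition on $V$, and choose a site at which $V_i$ is largest. Take a cube in $[0,1]^N$ containing it, with side $\ell$ given by $nh^d\ell^N=\log^6n$. Fix a cell $B$. The observations at sites in this cube independently belong to the starting group and have $X_i\in B$, each with probability at least $h^d/(KJ)$. By A2, the probability that none does so is at most $\exp(-c\log^3n)$. Hence, by (A.3) and A4,

$$\sup_x|\hat g(x)-g(x)-\max_iV_i|\prec h^{\min(\beta,1)}+(nh^d)^{-1/\kappa}\le Cn^{-\gamma}.\qquad\square$$

For the rest of the appendix, fix a round, with scale $\varepsilon$ and groups $S,S'$. By (3.2),

$$n^{\eta-1/\kappa}\le\varepsilon\le2n^{-\gamma/2}. \tag{A.4}$$

Put $\ell=(\varepsilon\log n)^{1/H}$. Call $i$ and $j$ *near* if $\|s_i-s_j\|<\ell$, and *far* otherwise. By A2, each index is near at most $Cn\ell^N\prec n\varepsilon^\kappa$ indices. Let $\chi$ denote either $k$ or $k'$, and define

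$$p_i(x)=p(x\mid s_i,V_i),\qquad w_i(x)=J1(i\in S)p_i(x),\qquad w_i'(x)=J1(i\in S')p_i(x),$$

$$T_\chi(x,x';t)=\frac1{n^2}\sum_{i\ne j}w_i(x)w'_j(x')\,\chi\!\left(\frac{V_i-V_j}\varepsilon+t\right). \tag{A.5}$$

Let $T^{\rm far}_\chi$ be the part of (A.5) contributed by far pairs.

**Lemma 3:** *With probability bounds uniform in $x$ and $x'$,*

$$\sup_v\frac1n\sum_i\left(1+\frac{|V_i-v|}\varepsilon\right)^{-2}\prec\varepsilon, \tag{A.6}$$

$$\sup_v\left|\frac1n\sum_iw_i(x)\chi\!\left(\frac{V_i-v}\varepsilon\right)\right|\prec\varepsilon^{(\kappa+1)/2}, \tag{A.7}$$

$$\sup_{|t|\le1}|T_\chi^{\rm far}(x,x';t)|\prec\varepsilon^{\kappa+1/2}. \tag{A.8}$$

*The bound (A.7) also holds with $w'$ in place of $w$.*

**Proof:** Let $Z(v)$ be the number of $i$ with $|V_i-v|\le\varepsilon$. Expand $EZ(v)^m$ over $m$-tuples, and sum over one index at a time, conditioning on the field at the preceding indices. Indices near a preceding one contribute at most $Cmn\ell^N\prec n\varepsilon$. By (A.2), an index at distance $u\ge\ell$ from the preceding ones contributes at most $C\varepsilon u^{-H}$. Summing over dyadic shells with A2, and using $H<N$, these contributions total at most $Cmn\varepsilon$. The first index contributes at most $Cn\varepsilon$. Thus $Z(v)\prec n\varepsilon$. Applying this on the grid $\varepsilon\mathbb Z$, restricted by (A.3), proves (A.6).

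We prove (A.7) and (A.8) for fixed $v$ and $t$, by expanding a moment of even order $m$ conditionally on the groups. The expansions run over tuples with $m$ and $2m$ positions respectively. Call a position *isolated* if its index is far from the indices in all the other positions.

Suppose that a tuple has an isolated position, with index $i$. Given the field at the other positions, (A.2) lets us represent $V_i$ as $\mu+\sigma\zeta$, where $\sigma=c\varepsilon\log n$ and $\zeta$ is standard normal and independent of $\mu$. The only factor involving $V_i$ has the form $p(x\mid s_i,V_i)\chi(\pm V_i/\varepsilon+\text{constant})$. Expand $p$ about $\mu$ in a Taylor polynomial of degree $M-1$. Uniformly in $\xi\in[1,2]$, each $E\{\zeta^j\exp(\mathrm i\xi\sigma\zeta/\varepsilon)\}$ is $O(\exp(-c'\log^2n))$. By (3.1), the polynomial part therefore contributes $O(n^{-D})$ for every $D$. The remainder contributes $O(\sigma^M)$, and $M$ is arbitrary. In view of (A.4), all tuples with an isolated position together contribute $O(n^{-D})$ for every $D$.

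We bound the other tuples in absolute value, on the event where (A.6) holds. There are finitely many patterns of nearness among the positions, so fix one. Call its connected components clusters. Each cluster has at least two positions. When an index is summed with weight $1/n$, nearness to a given index yields a factor $O_\prec(\varepsilon^\kappa)$. By (A.6), a term $|\chi|$ that ties its field value to a given number yields a factor $O_\prec(\varepsilon)$.

For (A.7), sum along a spanning tree of each cluster, using $|\chi|$ at the root. A cluster of size $j\ge2$ contributes $O_\prec(\varepsilon^{1+\kappa(j-1)})$, and $1+\kappa(j-1)\ge j(\kappa+1)/2$. The moment is thus $O(n^\tau\varepsilon^{m(\kappa+1)/2})$ for every $\tau>0$.

For (A.8), also join the two positions of each factor $\chi$. Consider a connected component of the resulting graph, with $b$ factors $\chi$ and $j$ clusters. Then $j\le b$. Moreover $b\ge2$, since the two positions of a factor are far from each other and neither is isolated. Choose a spanning tree with $2b-j$ nearness edges and $j-1$ edges from factors $\chi$. The component contributes

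$$O_\prec(\varepsilon^{\kappa(2b-j)+j-1}),\qquad\text{where }\ \kappa(2b-j)+j-1\ge\kappa b+b-1\ge b(\kappa+\tfrac12).$$

The moment is thus $O(n^\tau\varepsilon^{m(\kappa+1/2)})$ for every $\tau>0$.

Grids give the suprema. Values $|v|>n$ are negligible, by (A.3) and the decay of $\chi$. $\square$

Define

$$A(x,x')=\frac1{n^2\varepsilon^\kappa}\sum_{i\ne j\ \rm near}p_i(x)p_j(x')\,k'\!\left(\frac{V_i-V_j}\varepsilon\right). \tag{A.9}$$

This kernel is symmetric, since $k'$ is even. It depends on $V$ and $\varepsilon$, but not on the groups.

**Lemma 4:** *It is very likely that $c\le A(x,x')\le C$ for all $x,x'$. Moreover, uniformly in $|t|\le1$, and with probability bounds uniform in $x$ and $x'$,*

$$\begin{aligned}\varepsilon^{-\kappa}T_k(x,x';t)&=A(x,x')\,t+O_\prec(\varepsilon^{1/2})+O(t^2\log^\kappa n),\\ \varepsilon^{-\kappa}T_{k'}(x,x';t)&=A(x,x')+O_\prec(\varepsilon^{1/2})+O(|t|\log^\kappa n).\end{aligned} \tag{A.10}$$

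**Proof:** Far pairs are covered by (A.8). Given $V$, changing the group of one observation changes the sum over near pairs by $O_\prec(\varepsilon^\kappa/n)$. By the bounded differences inequality, we may replace $w_i(x)w_j'(x')$ in that sum by its conditional mean $p_i(x)p_j(x')$. The error is $O_\prec(\varepsilon^\kappa n^{-1/2})$, and $n^{-1}\le\varepsilon$.

At $t=0$, oddness of $k$ turns the resulting sum for $\chi=k$ into

$$\frac1{2n^2}\sum_{i\ne j\ \rm near}\{p_i(x)p_j(x')-p_j(x)p_i(x')\}\,k\!\left(\frac{V_i-V_j}\varepsilon\right).$$

By A3 and (A.3), the term in braces is $O_\prec(\ell^{H/2})=O_\prec(\varepsilon^{1/2})$. There are at most $Cn^2\varepsilon^\kappa\log^\kappa n$ near pairs, so Taylor expansion in $t$ gives (A.10).

To bound $A$, partition $[0,1]^N$ into cubes $Q$ of side $L\asymp\ell^{1/2}$, and put

$$Z_Q=\frac1{n^2}\sum_{s_i\in Q}\ \sum_{j\ne i,\ j\text{ near }i}k'\!\left(\frac{V_i-V_j}\varepsilon\right).$$

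A summand has mean $\int\xi\rho(\xi)\exp\{-\xi^2\operatorname{Var}(V_i-V_j)/(2\varepsilon^2)\}\,d\xi$, which is positive. From (A.1), (A.4) and A2 we obtain $EZ_Q\asymp L^N\varepsilon^\kappa$.

Regard $Z_Q$ as a function of $(V_1,\dots,V_n)$. At any point its differential is a linear form $\sum c_{ij}(v_i-v_j)$ over the same pairs, with $|c_{ij}|\le C/(n^2\varepsilon)$. Thus $\sum|c_{ij}|\le M$, where $M=CL^N\ell^N/\varepsilon$. Under the covariance $\Lambda(\cdot/u)$, this form has variance at most $CM^2\min(1,\ell^2/u^2)$.

When $u\le\ell^{3/4}$ the bound improves by a factor $C\ell^{N/4}$. Indeed, an increment is then correlated only with increments within distance $C\ell^{3/4}$, and their coefficients have absolute sum at most $CM\ell^{N/4}$. Integrate over $u$ and use Lemma 1. Under $\Gamma$, the form has variance at most

$$CM^2\ell^{2H}\{\ell^{N/4}+\ell^{(1-H)/2}\}.$$

Now $M\ell^H\prec L^N\varepsilon^\kappa$. The Gaussian concentration inequality (Boucheron, Lugosi and Massart, 2013, Theorem 5.6) therefore gives $Z_Q-EZ_Q\prec n^{-c}L^N\varepsilon^\kappa$. So it is very likely that $Z_Q\asymp L^N\varepsilon^\kappa$ for all $Q$.

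By A3 and (A.3), $p_i(x)p_j(x')$ varies by $O_\prec(L^{H/2})$ over the pairs in $Z_Q$, simultaneously for all $x,x'$. Hence

$$A(x,x')=\varepsilon^{-\kappa}\sum_Q\pi_Q(x,x')Z_Q+O_\prec(L^{H/2}),\qquad K^{-2}\le\pi_Q\le K^2,$$

which proves the bounds on $A$. $\square$

On the event $c\le A\le C$, define

$$\bar A(x)=\int A(x,x')\,dx',\qquad \mathcal Mf(x)=\bar A(x)^{-1}\int A(x,x')f(x')\,dx'.$$

Let $\Pi$ be the orthogonal projection onto $\mathcal P$ in $L^2(\bar A\,dx)$, and put $\mathcal T=\Pi\mathcal M$.

**Lemma 5:** *On this event, $\|\Pi f\|_\infty\le C\|f\|_\infty$, the operator $\mathcal T$ preserves constants, and (4.6) holds.*

**Proof:** The projection acts cell by cell, and $c\le\bar A\le C$. Equivalence of norms on polynomials of bounded degree gives the first claim. Both $\Pi$ and $\mathcal M$ preserve constants.

By symmetry of $A$, the Markov kernel $\mathcal M$ has invariant density $\bar A/\int\bar A$. Its transition density is at least $\theta$ times that density, for a constant $\theta\in(0,1)$. So $\mathcal M$ is $\theta$ times the averaging operator plus $1-\theta$ times a Markov kernel with the same invariant density. It therefore has norm at most $1-\theta$ on $L^2(\bar A\,dx)$ modulo constants, and so does $\mathcal T$. Finally, $\mathcal T$ is bounded from $L^2$ to $L^\infty$, because $A$ is bounded. These facts give (4.6). $\square$

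**Lemma 6:** *For every $\tau>0$, it is very likely that (4.7) holds whenever $\operatorname{osc}(e)\le n^{-\tau_0/2}\varepsilon$.*

**Proof:** Condition on $V$, the groups, and the regressors used before this round. Then $e$ is fixed, and the $X_i$, $i\in S\cup S'$, are independent with densities $p_i$. We have $R_i=V_i+e(X_i)$. Equation (3.3) is unchanged if a constant is added to $e$, so we may suppose that $\|e\|_\infty\le\operatorname{osc}(e)\le\varepsilon$.

Consider first

$$\Psi(v)=\frac Jn\sum_{j\in S'}\chi\!\left(\frac{v-R_j}\varepsilon\right).$$

Its conditional mean is an integral over $x'$ of sums of the kind in (A.7), and so is $O_\prec(\varepsilon^{(\kappa+1)/2})$. The supremum over $v$ in (A.7) makes this valid although $e$ depends on $V$. The $j$th term of $\Psi$ is bounded by $C(J/n)(1+|v-V_j|/\varepsilon)^{-2}$. By Hoeffding's inequality and (A.6), $\Psi(v)$ differs from its conditional mean by $O_\prec((\varepsilon/n)^{1/2})$. Since $n\varepsilon^\kappa\ge1$, a grid argument gives

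$$\|\Psi\|_\infty\prec\varepsilon^{(\kappa+1)/2}. \tag{A.11}$$

For a cell $B$ and a polynomial $q$ bounded by one on $B$, put

$$U_\chi(q)=\frac J{nh^d}\sum_{i\in S}(q1_B)(X_i)\Psi(R_i).$$

Condition also on the regressors in $S'$. Each term is nonzero with probability at most $Kh^d$. By Bernstein's inequality and (A.11), $U_\chi(q)$ is within $O_\prec(\varepsilon^{(\kappa+1)/2}(nh^d)^{-1/2})$ of its conditional mean. That mean is $(J/n)\sum_{j\in S'}\Phi(R_j)$, where

$$\Phi(v)=h^{-d}\int_Bq(x)\,\frac1n\sum_iw_i(x)\chi\!\left(\frac{V_i+e(x)-v}\varepsilon\right)dx.$$

By (A.7), $\|\Phi\|_\infty\prec\varepsilon^{(\kappa+1)/2}$. Hoeffding's inequality, applied now to the regressors in $S'$, yields

$$U_\chi(q)=h^{-d}\int_B\int q(x)\,T_\chi\!\left(x,x';\frac{e(x)-e(x')}\varepsilon\right)dx'dx+O_\prec\!\left(\frac{\varepsilon^{(\kappa+1)/2}}{(nh^d)^{1/2}}\right).$$

Insert (A.10), whose random remainders are uniform in $t$ and may be averaged over $x$ and $x'$. With $\omega=\omega(\varepsilon)$,

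$$\begin{aligned}\varepsilon^{-\kappa}U_{k'}(q)&=h^{-d}\int_Bq\bar A+O_\prec\{(\operatorname{osc}(e)+\omega)/\varepsilon\},\\ \varepsilon^{1-\kappa}U_k(q)&=h^{-d}\int_Bq\bar A\,(e-\mathcal Me)+O_\prec\{\operatorname{osc}(e)^2/\varepsilon+\omega\}.\end{aligned} \tag{A.12}$$

Equation (3.3) says that $U_{k'}(qu)=\varepsilon U_k(q)$. Express it in the basis of monomials rescaled to $B$, and apply the first line of (A.12) to products of basis elements. The matrix of the system is the Gram matrix for the weight $h^{-d}\bar A$, whose eigenvalues lie in $[c,C]$, plus an error. By (4.4) and the hypothesis on $e$, that error is $O_\prec(n^{-\tau_0/2})$. It is thus very likely that all the systems are nonsingular. Since $\|e-\mathcal Me\|_\infty\le\operatorname{osc}(e)$, (A.12) gives

$$\|u-\Pi(e-\mathcal Me)\|_\infty\prec\operatorname{osc}(e)^2/\varepsilon+\omega.$$

Finally,

$$e^+-\mathcal Te=(e-\Pi e)-\{u-\Pi(e-\mathcal Me)\}.$$

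Because $\hat g\in\mathcal P$, we have $e-\Pi e=g-\Pi g$. By A4 and Lemma 5, this is uniformly $O(h^\beta)=O(\delta)$. $\square$

# 8 Appendix B: Technical Lemma for Section 5

We reveal the field one spatial scale at a time, a device familiar from the theory of multiplicative chaos (Kahane, 1985). For $0<u\le1$, put $\sigma(u)^2=c_1u^{2H}/(2H)$, with $c_1$ as in Lemma 1. Write $\bar\sigma=\sigma(1)$ and $\sigma_n=\sigma(1/m)$, where $1/m$ is the spacing of $\mathcal L$.

Let $W_{\bar\sigma}$ be a zero-mean Gaussian vector on $\mathcal L$ with covariance $\Gamma-c_1\Gamma_0$. As $\sigma=\sigma(u)$ decreases, let $W_\sigma$ evolve as a continuous Gaussian martingale with independent increments and

$$d\langle W(s),W(s')\rangle=\Lambda((s-s')/u)\,|d\sigma^2|.$$

Then $W_0$ has the law of $V$ on $\mathcal L$. Since $\Lambda$ vanishes outside the open unit ball, the coordinates of $W_0-W_{\sigma_n}$ are iid $\mathcal N(0,\sigma_n^2)$. This gives (5.2), with $W=W_{\sigma_n}$.

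Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density, let $\varphi=\varphi_1$, and let $\operatorname{av}$ denote the average over $s\in G$. Define

$$f^G_\sigma(v)=\operatorname{av}\varphi_\sigma(v-W_\sigma(s)), \tag{B.1}$$

so that $f^G=f^G_{\sigma_n}$.

**Lemma 7:** *Let Assumption A1 hold. For every nonrandom $G\subset\mathcal L$ with $|G|\ge|\mathcal L|/2$, and every $\sigma\in[\sigma_n,\bar\sigma]$,*

$$E\,\mathcal I(f_\sigma^G)\le C(1+\sigma^{\kappa-3})\log^3n, \tag{B.2}$$

$$E\,\mathrm{KL}(f^G_{\sigma_n}\|f^G_\sigma)\le C\sigma^{\kappa-1}\log^3n, \tag{B.3}$$

$$E\int\frac{\operatorname{av}\varphi_\sigma(v-W_\sigma(s))^2}{f^G_\sigma(v)}\,dv\le C\sigma^{-1}\log^3n. \tag{B.4}$$

**Proof:** Fix $v$. Write $f=f^G_\sigma(v)$, write $f'$ for its derivative in $v$, and put $z_s=(v-W_\sigma(s))/\sigma$. Let $[\,\cdot\,]$ denote the average over $G$ with weights proportional to $\varphi(z_s)$, and let $z_*=\min_{s\in G}|z_s|$. Jensen's inequality gives

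$$\exp([z^2]/2)\le[\exp(z^2/2)]\le|G|\exp(z_*^2/2).$$

Hence $[z]^2\le z_*^2+2\log|G|$. It follows that each of

$$F_0=[\varphi(z)],\qquad F_1=[z^2\varphi(z)],\qquad F_2=\big[(z^2-1-z[z])^2\varphi(z)\big]$$

is at most $C\log n\,\exp(-z_*^2/4)$. The integral of $\exp(-z_*^2/4)$ over $v$ is at most $2\max_s|W_\sigma(s)|+C$, which has expectation at most $C\log n$. Therefore

$$E\int F_j\,dv\le C\log^2n,\qquad j=0,1,2. \tag{B.5}$$

The integrand of (B.4) is $\sigma^{-1}F_0$, so (B.4) follows.

By the heat equation and Itô's formula, $f$ and $f'$ are martingales as $\sigma$ decreases, with

$$df=-\operatorname{av}\{\varphi_\sigma'\,dW(s)\},\qquad df'=-\operatorname{av}\{\varphi''_\sigma\,dW(s)\},$$

where the derivatives are evaluated at $v-W_\sigma(s)$. For $u\ge1/m$, a ball of radius $u$ contains at most a proportion $Cu^N\le C\sigma^\kappa$ of $G$. Since $|\Lambda|\le1$, the inequality $2|xy|\le x^2+y^2$ shows that, for any predictable $\alpha(s)$, the martingale with differential $\operatorname{av}\{\alpha(s)\,dW(s)\}$ has quadratic variation increment at most

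$$C\sigma^\kappa\operatorname{av}\{\alpha(s)^2\}\,|d\sigma^2|. \tag{B.6}$$

Apply Itô's formula to $f'^2/f$. Its drift is $1/f$ times the quadratic variation of $df'-(f'/f)\,df$. Now $f'/f=-[z]/\sigma$, and so

$$\varphi''_\sigma-(f'/f)\varphi'_\sigma=\sigma^{-3}(z_s^2-1-z_s[z])\varphi(z_s).$$

By (B.6), the drift is at most $C\sigma^{\kappa-5}F_2\,|d\sigma^2|$. Since $f'^2/f\ge0$, localization and Fatou's lemma bound its expectation by the initial expectation plus the expected accumulated drift. Integrate over $v$, and use (B.5) and $\mathcal I(f^G_{\bar\sigma})\le\bar\sigma^{-2}$. We obtain

$$E\,\mathcal I(f^G_\sigma)\le C+C\log^2n\int_\sigma^{\bar\sigma}t^{\kappa-4}\,dt,$$

which implies (B.2).

For (B.3), let $f_0$ be the value of $f$ at level $\sigma$. Between levels $\sigma$ and $\sigma_n$, apply the same argument to the nonnegative process $f\log(f/f_0)-f+f_0$, which starts at zero. At level $t$ its drift is $d\langle f\rangle/(2f)\le Ct^{\kappa-3}F_1\,|dt^2|$. Its final value integrates over $v$ to the divergence in (B.3). Thus

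$$E\,\mathrm{KL}(f^G_{\sigma_n}\|f^G_\sigma)\le C\log^2n\int_{\sigma_n}^\sigma t^{\kappa-2}\,dt\le C\sigma^{\kappa-1}\log^2n,$$

because $\kappa>1$. $\square$

## References

Ben-Moshe, D., Genesove, D., 2025. Identifying the frontier structural function and bounding mean deviations. Working paper.

Berman, S.M., 1973. Local nondeterminism and local times of Gaussian processes. *Indiana University Mathematics Journal* 23, 69-94.

Bickel, P.J., 1982. On adaptive estimation. *Annals of Statistics* 10, 647-671.

Bolin, D., Wallin, J., 2024. Spatial confounding under infill asymptotics. arXiv:2403.18961.

Boucheron, S., Lugosi, G., Massart, P., 2013. *Concentration Inequalities*. Oxford University Press, Oxford.

Chernozhukov, V., Hong, H., 2004. Likelihood estimation and inference in a class of nonregular econometric models. *Econometrica* 72, 1445-1480.

Datta, A., Stein, M.L., 2025. Consistent infill estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.

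Fan, J., Hu, T., Wu, Q., Zhou, D.-X., 2016. Consistency analysis of an empirical minimum error entropy algorithm. *Applied and Computational Harmonic Analysis* 41, 164-189.

Geman, D., Horowitz, J., 1980. Occupation densities. *Annals of Probability* 8, 1-67.

Gilbert, B., Ogburn, E.L., Datta, A., 2025. Consistency of common spatial estimators under spatial confounding. *Biometrika* 112; arXiv:2308.12181.

Gupta, S., Lee, J.C.H., Price, E., Valiant, P., 2022. Finite-sample maximum likelihood estimation of location. *Advances in Neural Information Processing Systems* 35.

Hall, P., Van Keilegom, I., 2009. Nonparametric "regression" when errors are positioned at end-points. *Bernoulli* 15, 614-633.

Ibragimov, I.A., Has'minskii, R.Z., 1981. *Statistical Estimation: Asymptotic Theory*. Springer, New York.

Jirak, M., Meister, A., Reiß, M., 2014. Adaptive function estimation in nonparametric regression with one-sided errors. *Annals of Statistics* 42, 1970-2002.

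Kahane, J.-P., 1985. Sur le chaos multiplicatif. *Annales des Sciences Mathématiques du Québec* 9, 105-150.

Kulik, R., Raimondo, M., 2009. Wavelet regression in random design with heteroscedastic dependent errors. *Annals of Statistics* 37, 3396-3430.

Linton, O., Xiao, Z., 2007. A nonparametric regression estimator that adapts to error distribution of unknown form. *Econometric Theory* 23, 371-413.

Pitt, L.D., 1978. Local times for Gaussian vector fields. *Indiana University Mathematics Journal* 27, 309-330.

Robinson, P.M., 2011. Asymptotic theory for nonparametric regression with spatial data. *Journal of Econometrics* 165, 5-19; cemmap working paper CWP11/11.

Stone, C.J., 1975. Adaptive maximum likelihood estimators of a location parameter. *Annals of Statistics* 3, 267-284.

Stone, C.J., 1982. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* 10, 1040-1053.

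Yang, Y., 2001. Nonparametric regression with dependent errors. *Bernoulli* 7, 633-655.
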